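\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,xspace}
\usepackage[ruled,noend,linesnumbered]{algorithm2e}

\newcommand{\eps}{\varepsilon}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand\algname[1]{\textsf{#1}\xspace}
\newcommand\rc{\algname{RuleCover}}

\begin{document}
\title{Approximate Search Under Rulebooks\\ Without Transitivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Approximate Search Under Rulebooks Without Transitivity}
\institute{}
\maketitle

\begin{abstract}
Rulebooks rank a planner's objectives by priority. The existing notion of
approximate rule-dominance is one-sided transitive, and this forces it to
disregard all lower-priority rules once the top-priority costs are strictly
within tolerance. We study the intransitive alternative, in which a loss beyond
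a factor $1+\eps$ must be justified by a gain beyond a factor $1+\delta$ at a
higher-priority rule. The task is to find a set of paths that covers every
solution in this sense. For $N$ totally ordered additive rules, $n$ states and
$0<\delta\le\eps\le1$, we give a deterministic algorithm that finds a cover
whenever $\eps/\delta$ exceeds a constant times $\log n\log(N/\delta)$. Its
running time is polynomial in $N$ and quasi-polynomial in $n$, and it is
polynomial on graphs of fixed treewidth. For fixed $\eps$ and under a standard
complexity assumption, the required ratio is optimal in terms of the instance
size up to doubly logarithmic factors. We also prove that the worst-case size of
a smallest cover is $\Theta(N^{1/\ell})$, where
$\ell=\lfloor\log_{1+\delta}(1+\eps)\rfloor$, and that a cover of two paths
exists once $\ell\ge2\lceil\log_2N\rceil-1$. For partially ordered rules, our
bounds are exponential only in the number of rules outside a longest chain, and
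this is unavoidable.
\end{abstract}

\section{Introduction}

A robot's plan is judged by many criteria of unequal importance. A vehicle
should keep clear of pedestrians before it keeps to its lane, and keep to its
lane before it saves time. Rulebooks~\cite{Censi19} express such specifications
as a set of cost functions with a priority order. The set of optimal solutions
can be exponentially large, so it is natural to approximate it, as is done in
multi-objective search (MOS)~\cite{PY00,Zhang22}. The classical guarantees,
however, are exponential in the number of objectives, and scaling to many
objectives remains a central challenge of the field~\cite{Salzman26}. Priorities
offer a possible way around this barrier.

Muhammetkulyyev, Salzman and Wongpiromsarn~\cite{MSW26} recently introduced
approximate search under rulebooks. Their algorithm \algname{RA*pex} depends on
a property of their dominance relation called one-sided transitivity. They also
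describe a second relation~\cite[Example~4]{MSW26}, under which a negligible
advantage at an important rule cannot excuse a large violation of a less
important one. They set it aside because it lacks one-sided transitivity. We
observe that the conflict is inherent: any one-sided transitive relation that
accepts component-wise approximations ignores the lower rules as soon as the top
rules are strictly within tolerance (Proposition~\ref{prop:blind}). To protect
the lower rules, one has to search without transitivity.

For totally ordered rules, the second relation is a lexicographic semiorder, the
classical model of intransitive choice~\cite{Tversky69}. Related thresholds
appear in reinforcement learning~\cite{Gabor98} and in lexicographic value
iteration~\cite{Wray15}, which divides the permitted slack by the effective
horizon. Bazgan et al.~\cite{Bazgan23} bound the size of approximation sets for a
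different intransitive relation, with a constant number of unranked objectives.
The closest algorithmic work concerns the min-max path problem, which has many
objectives but no priorities. Li, Xu and Zhang~\cite{LXZ24} approximate it
within $O(\log n\log N)$ in quasi-polynomial time, and Carlson, Makarychev and
Mosenzon~\cite{CMM26} show that this is nearly optimal.

We give the second relation two parameters, a \emph{tolerance} $\eps$ for losses
and a \emph{margin} $\delta\le\eps$ for gains. Their ratio turns out to govern
both running time and output size. For $N$ totally ordered additive rules on a
graph with $n$ states, we make three contributions.
\begin{enumerate}
\item We compute a cover of at most $N$ paths once $\eps/\delta$ exceeds a
constant times $\log n\log(N/\delta)$. The time is polynomial in $N$ and
quasi-polynomial in $n$, or polynomial for fixed treewidth. A ratio larger by a
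factor $O(\log^2N)$ reduces the output to $O(\log^2N)$ paths
(Theorem~\ref{thm:alg}). The main new step uses linear programming duality to
replace the priorities by unordered budgets, with no loss accumulating from rule
to rule.
\item We determine the worst-case size of a smallest cover up to an absolute
constant, for all $N$ and all $0<\delta\le\eps\le1$ (Theorem~\ref{thm:size}). It
is $\Theta(N)$ when $\delta=\eps$, which is the relation set aside
in~\cite{MSW26}. It is bounded exactly when $\eps/\delta=\Omega(\log N)$.
\item A short reduction shows, under the complexity assumption of~\cite{CMM26}
and for fixed $\eps$, that the first ratio above is nearly optimal for
deterministic quasi-polynomial algorithms (Theorem~\ref{thm:hard}).
\end{enumerate}
Theorem~\ref{thm:poset} extends the upper bounds to arbitrary rulebooks, at a
necessary cost exponential in the number of rules outside a longest chain.

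\section{Preliminaries}

We write $[j]=\{1,\dots,j\}$. Logarithms are binary unless stated otherwise.

\subsection{Rulebooks}

Let $G=(S,E)$ be a directed graph with $n$ states, among them a start and a
different goal. A \emph{solution} is a walk from the start to the goal, and we
assume that one exists. A solution is \emph{simple} if it repeats no state. A
\emph{rule} $r_j$ gives each edge a non-negative integer cost, and $r_j(x)$ is
the total cost of the solution $x$. Every finite set of cost vectors arises from
a graph of disjoint two-edge paths.

A \emph{rulebook} $\cR$ consists of rules $r_1,\dots,r_N$, with $N\ge2$, and a
preorder on them. We write $r_i>r_j$ if $r_i$ has strictly higher priority. A
\emph{top rule} has no rule above it. The rulebook is a \emph{chain} if
$r_1>\dots>r_N$. For cost vectors, $\mathbf u\lesssim_\cR\mathbf v$ means that
whenever $u_j>v_j$, some $r_i>r_j$ has $u_i<v_i$. With a common tolerance
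$\eps$, the $\eps$-rule-dominance of~\cite{MSW26} is the relation
$\mathbf u\lesssim_\cR(1+\eps)\mathbf v$.

\subsection{Min-Max Paths and Choice Trees}

The \emph{min-max path problem} asks for a solution minimizing $\max_jr_j(x)$.
We borrow the representation and the relaxation that Li et al.~\cite{LXZ24} use
for it.

A \emph{choice tree} is a rooted ordered tree whose internal nodes are OR nodes
or AND nodes, and whose leaves carry an edge or the empty walk. A
\emph{selection} is obtained by selecting the root, one child of every selected
OR node, and all children of every selected AND node. The tree
\emph{represents} $G$ if the leaves of each selection spell a solution and each
simple solution is spelled by some selection. Let $\nu$ be the number of nodes,
and let $D$ be the largest number of OR nodes on a root-to-leaf path.

\begin{lemma}\label{lem:tree}
A choice tree that represents $G$ and has $D=O(\log n)$ can be built in time
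$n^{O(\log n)}$, and in polynomial time if $G$ has fixed treewidth.
\end{lemma}
\begin{proof}
Walks from $u$ to $v$ with at most $2^k$ edges are represented by an OR over a
middle state $w$, followed by an AND of the trees for $(u,w)$ and $(w,v)$ with
at most $2^{k-1}$ edges. For $k=0$ we use a leaf. Start with
$k=\lceil\log n\rceil$ and delete subtrees that represent no walk.

For fixed treewidth, take a binary tree decomposition of constant width and
depth $O(\log n)$~\cite{Bod88}, and add the start and the goal to all bags. For
states $u,v$ of a bag, an OR node chooses a sequence of distinct states of that
bag from $u$ to $v$. For each consecutive pair it also chooses either the edge
between them or a child bag containing both, where we recurse. Consider a simple
path whose states occur in or below the bag, and cut it at the states of the
bag. Each piece is an edge, or lies in the subtree of one child whose bag
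contains both its ends. So all simple solutions are spelled. The tree has
constant degree and logarithmic depth. \qed
\end{proof}

Let $\cF$ be the polytope of non-negative vectors $z$, indexed by nodes, in
which the root has value $1$, the value of an OR node is the sum over its
children, and each child of an AND node has the value of its parent. Selections
are its $0/1$ points. Given $z\in\cF$, we can \emph{sample} a selection by moving
from each selected OR node $\sigma$ to its child $\tau$ with probability
$z_\tau/z_\sigma$, independently. Node $\sigma$ is then selected with
probability $z_\sigma$.

A \emph{weighting} $w$ gives each node a weight $w_\sigma\ge0$. We write
$w(z)=\sum_\sigma w_\sigma z_\sigma$, and $w^\sigma(z)$ for the same sum over
the subtree rooted at $\sigma$. Each rule is a weighting supported on the
leaves. We call $z$ \emph{$c$-bounded for $w$} if $w^\sigma(z)\le cz_\sigma$ for
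every node $\sigma$. A selection $x$ is $c$-bounded for $w$ exactly when
$w(x)\le c$.

\section{Problem Formulation}

A relation $\precsim$ is \emph{one-sided transitive}~\cite{MSW26} if
$\mathbf u\precsim\mathbf v$ and $\mathbf v\lesssim_\cR\mathbf w$ imply
$\mathbf u\precsim\mathbf w$. This property has a price.

\begin{proposition}\label{prop:blind}
Let $\precsim$ be a one-sided transitive relation on $\mathbb R_{\ge0}^N$ with
$\mathbf u\precsim\mathbf v$ whenever $\mathbf u\le(1+\eps)\mathbf v$
component-wise. If $u_i<(1+\eps)v_i$ for every top rule $r_i$, then
$\mathbf u\precsim\mathbf v$, regardless of the other components.
\end{proposition}
\begin{proof}
Every other rule lies below a top rule, so
$\mathbf u\precsim\mathbf u/(1+\eps)\lesssim_\cR\mathbf v$. \qed
\end{proof}

We therefore give up this property. Throughout, $\eps$ and $\delta$ are rational
and $0<\delta\le\eps\le1$.

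\begin{definition}
A solution $x$ \emph{loses} to a solution $y$ at $r_j$ if
$r_j(x)>(1+\eps)r_j(y)$. It \emph{gains} on $y$ at $r_i$ if
$(1+\delta)r_i(x)<r_i(y)$. We say that $x$ \emph{covers} $y$ if for every loss
at a rule $r_j$ it has a gain at some rule $r_i>r_j$. Otherwise $y$
\emph{escapes} $x$. A solution escapes a set if it escapes every member. A
\emph{cover} is a set of solutions that no solution escapes.
\end{definition}

\begin{example}
Let $r_1>r_2$, $\eps=0.1$ and $\delta=0.01$. Suppose that the solutions $x,y,y'$
have costs $[100,0]$, $[105,10^6]$ and $[99.99,10^6]$. Under
$\eps$-rule-dominance, $\{y\}$ is a valid answer, although $y$ is worse than $x$
at both rules. Exact lexicographic search returns $y'$, which pays $10^6$ for an
advantage that may be measurement noise. Every cover contains $x$, and $\{x\}$
is a cover.
\end{example}

\begin{problem}\label{prob:cover}
Given $G$, $\cR$, $\eps$ and $\delta$, compute a cover, preferably a small one.
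\end{problem}

The restriction $\delta\le\eps$ is needed for small covers. If $\delta>\eps$,
then no two of the exponentially many vectors with $\lfloor N/2\rfloor$ entries
$1$ and all other entries $1+\delta$ cover one another.

We adopt two conventions. First, $x$ still covers $y$ if the costs of $x$
decrease or those of $y$ increase. So it suffices to cover the simple solutions,
and cycles can be removed from the output. Second, for chains we assume that all
solutions have positive costs. To arrange this, add an initial edge of cost
$1/(2b)$ in every rule, where $b$ is the denominator of $\eps$. An original loss
has $r_j(x)-(1+\eps)r_j(y)\ge1/b$, so it remains a loss, and no new gain is
created. A cover of the modified instance is thus a cover of the original.

Until Section~\ref{sec:poset} the rulebook is a chain. The following observation
will do the work of transitivity.

\begin{lemma}\label{lem:escape}
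If $y$ escapes $x$, and $x$ does not lose to $y$ at any of $r_1,\dots,r_{i-1}$,
then $r_i(y)\le(1+\delta)r_i(x)$.
\end{lemma}
\begin{proof}
Otherwise $x$ gains at $r_i$, and all its losses are below $r_i$. \qed
\end{proof}

\section{The \rc Algorithm}

It helps to start with a simple method in the spirit of~\cite{Wray15}. For
$j=1,\dots,N$, find a simple path $x_j$ of minimum $r_j$-cost in the current
graph, and delete all edges of reduced cost above $\delta r_j(x_j)$. If a
solution first disappears in round $j$, then $x_j$ gains on it at $r_j$. The
surviving simple solutions are within a factor $1+n\delta$ of one another at
$r_j$. Hence $\{x_1,\dots,x_N\}$ is a cover if $\eps/\delta\ge n$.

To remove the factor $n$, we would like to impose a budget on each rule, solve a
relaxation, and round. The difficulty is that the \emph{excess} of $r_j$ over
its constrained minimum must be preserved, and this excess is a sum of terms of
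both signs. Rounding gives no useful control over such sums. \rc therefore
replaces each excess by a non-negative \emph{surrogate}, read off from a dual
solution. We describe a baseline that returns at most $N$ paths, and then a
procedure that reduces the size of the output.

\subsection{Baseline \rc}

The algorithm has an integer parameter $d\ge1$, and the baseline needs only
$d=1$. Fix a choice tree representing $G$, and put
\[
T=6d,\qquad \eta=1/T,\qquad C=2T^2,\qquad K=\eps/\delta .
\]
We require
\begin{equation}\label{eq:ratio}
K\ \ge\ C(D+1)\log(6N/\delta).
\end{equation}
In particular $T\le K\le1/\delta$ and $\delta\le\eta$.

The algorithm constructs weightings $w_1,w_2,\dots$ in priority order. Let
$\cQ_j$ consist of the points of $\cF$ that are $C$-bounded for each of
$w_1,\dots,w_j$. Let $\cH_j\subseteq\cQ_j$ consist of those that are
$\eta C$-bounded for each of them. Thus $\cQ_0=\cH_0=\cF$.

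Suppose that $\cQ_{j-1}\ne\emptyset$. Define the minimum and the \emph{excess}
of rule $r_j$ by
\[
m_j=\min_{z\in\cQ_{j-1}}r_j(z)>0,\qquad
u_j(z)=\frac{r_j(z)-m_j}{\delta m_j}.
\]
An optimal dual solution provides a weighting $\rho$ of reduced costs and
multipliers $\lambda_{i\sigma}\ge0$ such that
\begin{equation}\label{eq:dual}
r_j(z)=m_j+\rho(z)+\sum_{i<j}\sum_\sigma
\lambda_{i\sigma}\bigl(Cz_\sigma-w_i^\sigma(z)\bigr)
\qquad\text{for all }z\in\cF .
\end{equation}
The equality constraints do not appear because their terms vanish on $\cF$. The
surrogate is obtained by discarding the negative terms:
\begin{equation}\label{eq:surrogate}
\bar w_{j,\sigma}=\frac{\rho_\sigma+C\sum_{i<j}\lambda_{i\sigma}}{\delta m_j},
\qquad
w_{j,\sigma}=\min\Bigl\{C+1,\ \frac{\lceil\nu\bar w_{j,\sigma}\rceil}{\nu}\Bigr\}.
\end{equation}
Passing from $\bar w_j$ to $w_j$ keeps bit lengths from growing over the rounds.

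Alg.~\ref{alg:base} gives the baseline. It uses a procedure
$\mathsf{round}(z,j,f)$, constructed in Lemma~\ref{lem:round}, which turns
$z\in\cQ_j$ into a selection while nearly preserving the value of a weighting
$f$.

\begin{algorithm}[t]
\For{$j=1,\dots,N$}{
  \lIf{$\cQ_{j-1}=\emptyset$}{\textbf{break}}
  find $z\in\cQ_{j-1}$ minimizing $r_j$, and the identity~\eqref{eq:dual}\;
  $x_j\gets\mathsf{round}(z,j-1,r_j)$\;
  define $w_j$ by~\eqref{eq:surrogate} and set $J\gets j$\;
}
\Return $\{x_1,\dots,x_J\}$\;
\caption{Baseline \rc}\label{alg:base}
\end{algorithm}

\subsection{Size Reduction}

The baseline keeps one path per rule. Alg.~\ref{alg:reduce}, which runs after
it, tries to make a few paths serve many rules. It asks whether some fractional
solution has small excess at a whole group of rules. If so, rounding this
solution several times serves the group. If not, the paths at hand already form
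a cover. The set $X$ ensures that a solution cannot escape through a rule of
higher priority. The parameters are
\[
p=\lceil N^{1/d}\rceil,\qquad M=\lceil T\ln(2N)\rceil,\qquad
t_0=1,\qquad t_s=\frac{t_{s-1}+3}{(1-\eta)^3}.
\]
Since $(1-\eta)^{3d}\ge1/2$, we have $t_s\le2(1+3s)\le T-2$ for $s\le d-1$.

\begin{algorithm}[t]
\SetKwProg{Fn}{function}{}{}
$X\gets\emptyset$\;
\lFor{$j=1,\dots,J$}{$X\gets\mathsf{collect}([j],d)$}
\Return $X$\;
\Fn{$\mathsf{collect}(I,s)$}{
  split $I$ into at most $p$ non-empty parts of size at most $p^{s-1}$\;
  \Return the union of $\mathsf{merge}(I',s-1)$ over all parts $I'$\;
}
\Fn{$\mathsf{merge}(I,s)$}{
  \lIf{$s=0$}{\Return $\{x_i\}$, where $I=\{i\}$}
  $Z\gets\mathsf{collect}(I,s)$;\quad $k\gets\max I$;\quad $B\gets\emptyset$\;
  find $z\in\cH_k$ with $u_i(z)\le t_{s-1}+2$ for all $i\in I$\label{line:lp}\;
  \lIf{there is no such $z$}{halt and output $X\cup Z$}
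  \While{$I\ne\emptyset$}{
    $x\gets\mathsf{round}(z,k,\sum_{i\in I}w_i)$\;
    add $x$ to $B$, and remove from $I$ every $i$ with $w_i(x)\le t_s$\;
  }
  \Return $B$\;
}
\caption{Size reduction}\label{alg:reduce}
\end{algorithm}

\section{Theoretical Analysis}

We first construct the rounding procedure. The moment bound follows the approach
of~\cite{LXZ24}, and the derandomization is the method of conditional
expectations~\cite{Rag88}.

\begin{lemma}\label{lem:round}
Given $z\in\cQ_j$ and a weighting $f$, one can compute a selection $x$ within
the support of $z$ such that $f(x)\le(1+\delta)f(z)$ and $w_i(x)\le K$ for all
$i\le j$. The time is polynomial in $\nu$, $N$, $d$ and the bit length of the
data.
\end{lemma}
\begin{proof}
Sample a selection $x$ from $z$, and fix $w=w_i$ with $i\le j$. For a node
$\sigma$ with $z_\sigma>0$, let $W_\sigma$ be the random variable
$w^\sigma(x)/C$ conditioned on $\sigma$ being selected. Its mean is
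$\mu_\sigma=w^\sigma(z)/(Cz_\sigma)\le1$. Put $\beta_k=1/(D+1-k)$ for
$0\le k\le D$. We claim that
\[
\ln\mathbb E\,e^{\beta_0W_\sigma}\le\beta_k\mu_\sigma
\]
if each path from $\sigma$ down to a leaf has at most $k$ OR nodes.

The claim is clear at a leaf, and at an AND node it follows from independence.
Let $\sigma$ be an OR node that chooses child $\tau$ with probability
$\pi_\tau$. Using $e^{\beta\mu}\le1+(e^\beta-1)\mu$ for $\mu\in[0,1]$, we get
\[
\ln\sum_\tau\pi_\tau e^{\beta_{k-1}\mu_\tau}
\le(e^{\beta_{k-1}}-1)\sum_\tau\pi_\tau\mu_\tau
\le\beta_k\sum_\tau\pi_\tau\mu_\tau ,
\]
because $e^{\beta_{k-1}}-1\le\beta_{k-1}/(1-\beta_{k-1})=\beta_k$. Adding the
term $\beta_0w_\sigma/C$ for $\sigma$ itself proves the claim. At the root it
gives $\mathbb E\,e^{w(x)/\Gamma}\le e$, where $\Gamma=C(D+1)$.

Let $\theta=1+1/(\Gamma\nu)$, so that
$2^{a/\Gamma}\le\theta^{\nu a}\le e^{a/\Gamma}$ for $a\ge0$. Define
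\[
\Psi(x)=\frac{f(x)}{f(z)}+\frac{\delta}{3N}\sum_{i\le j}\theta^{\nu w_i(x)} .
\]
If $f(z)=0$, then $f(x)=0$ and we omit the first term. We have
$\mathbb E\Psi\le1+\delta$. The numbers $\nu w_{i,\sigma}$ are integers of size
at most $\nu(C+1)$, so conditional expectations of $\Psi$ can be evaluated
exactly, from the leaves upward. Fix the choices from the root downward without
increasing the conditional expectation. The resulting selection has
$\Psi(x)\le1+\delta\le2$. Hence $f(x)\le(1+\delta)f(z)$ and
$w_i(x)\le\Gamma\log(6N/\delta)\le K$. \qed
\end{proof}

The next lemma is the core of the analysis. The surrogate bounds the excess from
above on everything that rounding can produce. On the smaller polytope
$\cH_{j-1}$ it is also nearly tight, with a factor that does not depend on $j$.
Let $Y_j$ be the set of selections $y$ with $u_i(y)\le T$ for all $i\le j$.

\begin{lemma}\label{lem:surrogate}
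For every $j\in[J]$ the following hold.
\begin{enumerate}
\item[(a)] If a selection $x$ lies within the support of some $z\in\cQ_j$, then
$u_j(x)\le w_j(x)$.
\item[(b)] If $z\in\cH_{j-1}$, then $u_j(z)\ge0$ and
$w_j(z)\le u_j(z)/(1-\eta)+1$.
\item[(c)] $Y_j\subseteq\cH_j$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By~\eqref{eq:dual}, $u_j\le\bar w_j$ on all of $\cF$. If $z_\sigma>0$, then
$w_{j,\sigma}z_\sigma\le w_j^\sigma(z)\le Cz_\sigma$. So the cap $C+1$
in~\eqref{eq:surrogate} is not attained at $\sigma$, and
$\bar w_{j,\sigma}\le w_{j,\sigma}$. Thus $u_j(x)\le\bar w_j(x)\le w_j(x)$.

(b) For $z\in\cH_{j-1}$ and $i<j$ we have
$Cz_\sigma-w_i^\sigma(z)\ge(1-\eta)Cz_\sigma$. Hence~\eqref{eq:dual} gives
$u_j(z)\ge(1-\eta)\bar w_j(z)\ge0$. Rounding up adds at most $1/\nu$ at each of
the $\nu$ nodes, and $z_\sigma\le1$. Therefore $w_j(z)\le\bar w_j(z)+1$.

(c) Clearly $Y_0\subseteq\cH_0$. If $y\in Y_j$, then $y\in\cH_{j-1}$ by
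induction. Part (b) gives $w_j(y)\le T/(1-\eta)+1\le2T=\eta C$. Since $y$ is a
selection, it is $\eta C$-bounded for $w_j$. \qed
\end{proof}

We now connect excesses to covering. A selection $x$ is \emph{$t$-good for $i$}
if $u_i(x)\le t$ and $u_l(x)\le K$ for all $l<i$. A \emph{$j$-guard} is a set
that contains, for each $i\in[j]$, a selection that is $(T-2)$-good for $i$.

\begin{lemma}\label{lem:guard}
Let $i\in[J]$ and $0\le j\le J$.
\begin{enumerate}
\item[(a)] If $y\in Y_{i-1}$ escapes a selection $x$ that is $t$-good for $i$,
where $t\le T$, then $u_i(y)\le t+2$.
\item[(b)] Every selection that escapes a $j$-guard lies in $Y_j$.
\item[(c)] Every $J$-guard is a cover.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) For $l<i$, Lemma~\ref{lem:surrogate}(b,c) gives $r_l(y)\ge m_l$, while
$u_l(x)\le K$ means $r_l(x)\le(1+\eps)m_l$. So $x$ has no loss above $r_i$. By
Lemma~\ref{lem:escape}, $1+\delta u_i(y)\le(1+\delta)(1+\delta t)$. Hence
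$u_i(y)\le t+1+\delta t\le t+2$.

(b) Apply (a) for $i=1,\dots,j$ in turn.

(c) Suppose that a selection $y$ escapes the guard, so that $y\in Y_J$. If
$J<N$, this contradicts $Y_J\subseteq\cQ_J=\emptyset$. If $J=N$, let $x$ be the
member that is good for $N$. Then
$r_l(x)\le(1+\eps)m_l\le(1+\eps)r_l(y)$ for every $l$, so $x$ covers $y$, again
a contradiction. Since every simple solution is spelled by a selection, the
guard is a cover. \qed
\end{proof}

By Lemmas~\ref{lem:round} and~\ref{lem:surrogate}(a), each $x_j$ is $1$-good for
$j$. The baseline therefore returns a $J$-guard. It remains to analyze the size
reduction.

\begin{lemma}\label{lem:reduce}
Alg.~\ref{alg:reduce} outputs a cover of size at most $2pM$.
\end{lemma}
\begin{proof}
We show that at the start of iteration $j$, the set $X$ is a $(j-1)$-guard of
size at most $pM$. This holds for $j=1$. Consider a call $\mathsf{merge}(I,s)$
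during iteration $j$. It has $I\subseteq[j]$, $|I|\le p^s$ and $s\le d-1$. We
prove by induction on $s$ that the call either halts with a cover of size at
most $2pM$, or returns at most $M$ selections that include a $t_s$-good one for
each $i\in I$. The case $s=0$ was noted above.

Let $s\ge1$, and suppose that the recursive calls return. Then $|Z|\le pM$. Any
selection $y$ that escapes $X\cup Z$ lies in $Y_{j-1}$ by
Lemma~\ref{lem:guard}(b). By Lemma~\ref{lem:guard}(a), it satisfies
$u_i(y)\le t_{s-1}+2\le T$ for all $i\in I$. So $y\in Y_k\subseteq\cH_k$, both
when $k<j$ and when $k=j$. Thus $y$ is feasible in Line~\ref{line:lp}. If that
program is infeasible, $X\cup Z$ is therefore a cover.

Otherwise, Lemma~\ref{lem:surrogate}(b) gives $w_i(z)\le(t_{s-1}+3)/(1-\eta)$
for all $i\in I$. Since $1+\delta\le1/(1-\eta)$, in each pass of the loop the
average of $w_i(x)$ over the current set $I$ is at most
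$(t_{s-1}+3)/(1-\eta)^2=(1-\eta)t_s$. By Markov's inequality, the pass removes
at least an $\eta$-fraction of $I$. By Lemmas~\ref{lem:round}
and~\ref{lem:surrogate}(a), $x$ is $t_s$-good for every removed index. As
$N(1-\eta)^M<1$, there are at most $M$ passes. This completes the induction on
$s$.

Unless the algorithm halts, $\mathsf{collect}([j],d)$ thus returns at most $pM$
selections. They form a $j$-guard because $t_{d-1}\le T-2$. After the last
iteration, $X$ is a cover by Lemma~\ref{lem:guard}(c). \qed
\end{proof}

\begin{theorem}\label{thm:alg}
There is an absolute constant $c$ with the following property. Let the rulebook
be a chain, let $1\le d\le\lceil\log N\rceil$ be an integer, and suppose that
\[
\eps/\delta\ \ge\ c\,d^2\log n\,\log(N/\delta).
\]
Then \rc deterministically computes a cover of size
$\min\{N,\,O(dN^{1/d}\log N)\}$. Its running time is $n^{O(\log n)}$ times a
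polynomial in the input length. On graphs of any fixed treewidth it is
polynomial in the input length.
\end{theorem}
\begin{proof}
For the trees of Lemma~\ref{lem:tree}, the hypothesis implies~\eqref{eq:ratio}
when $c$ is large enough. Both algorithms output covers, and we keep the smaller
one. Together they solve $O(dN^2)$ linear programs, each followed by at most $M$
roundings. The polytopes $\cQ_j$ and $\cH_j$ have $\nu$ variables and $O(N\nu)$
constraints, whose coefficients are multiples of $1/\nu$ of magnitude $O(C)$.
Consequently all minima, dual solutions and points in Line~\ref{line:lp} have
bit length bounded by one fixed polynomial. The total time is polynomial in
$\nu$ and the input length. \qed
\end{proof}

\section{Tightness Results}

We now determine how large covers must be, show that the ratio in
Theorem~\ref{thm:alg} cannot be reduced by much, and treat partial orders.

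\subsection{The Size of a Smallest Cover}

Put $a=\log_{1+\delta}(1+\eps)$ and $\ell=\lfloor a\rfloor\ge1$. Let $\gamma$ be
the maximum, over all instances with a chain of $N$ rules, of the size of a
smallest cover. We work with $v_j(x)=\log_{1+\delta}r_j(x)$. In these terms, $x$
loses to $y$ at $r_j$ if $v_j(x)>v_j(y)+a$, and gains if $v_j(x)+1<v_j(y)$.

Both upper bounds use the following filtration of \emph{width} $g$. Let $Z_0$ be
the set of simple solutions. For $j\in[N]$, let $x_j$ minimize $v_j$ over
$Z_{j-1}$, let $\mu_j=v_j(x_j)$, and let
$Z_j=\{y\in Z_{j-1}:v_j(y)\le\mu_j+g\}$. All solutions in this subsection are
simple.

\begin{lemma}\label{lem:upper}
$\gamma\le2\lceil N^{1/\ell}\rceil$.
\end{lemma}
\begin{proof}
Take $g=\ell$ and $p=\lceil N^{1/\ell}\rceil$. Call $x$ \emph{$t$-tight for $i$}
if $x\in Z_{i-1}$ and $v_i(x)\le\mu_i+t$. Members of $Z_{i-1}$ do not lose to
one another above $r_i$. So by Lemma~\ref{lem:escape}, a member of $Z_{i-1}$
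that escapes a solution that is $t$-tight for $i$ is itself $(t+1)$-tight for
$i$.

Suppose that every set of at most $2p$ solutions is escaped. We construct sets
$X_j$ of size at most $p$ that contain an $(\ell-1)$-tight solution for each
$i\in[j]$. Applying the observation for $i=1,\dots,j$ shows that every solution
escaping such a set lies in $Z_j$.

Start with $X_0=\emptyset$. Given $X_{j-1}$, we claim that each non-empty
$I\subseteq[j]$ with $|I|\le p^s$ has a single solution that is $s$-tight for
all $i\in I$. For $s=0$ take $x_i$. For $s\ge1$, split $I$ into at most $p$
parts of size at most $p^{s-1}$ and take a solution for each part. Some $y$
escapes these solutions together with $X_{j-1}$. Then $y\in Z_{j-1}$, so $y$ is
$s$-tight for all $i\in I$. To obtain $X_j$, split $[j]$ into at most $p$ parts
of size at most $p^{\ell-1}$ and apply the claim.

Finally, some $y$ escapes $X_N\cup\{x_N\}$. Both $y$ and $x_N$ lie in $Z_N$, so
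$x_N$ has no loss to $y$. This is a contradiction. \qed
\end{proof}

\begin{lemma}\label{lem:two}
If $\ell\ge2\lceil\log N\rceil-1$, then $\gamma\le2$.
\end{lemma}
\begin{proof}
Take $g=\lceil\log N\rceil$ and suppose that every pair is escaped. Place
$x_1,\dots,x_N$, with repetitions, at the leaves of a complete binary tree of
depth $g$. Label each internal node by a solution that escapes both its
children, and let $y$ be the label of the root. Let $j$ be the first index with
$y\notin Z_j$, or let $j=N$ if there is none. In both cases $y\in Z_{j-1}$.

On each of the $g$ edges from $y$ down to $x_j$, the child loses to the parent
at some rule and has no gain above that rule. Let $r_i$ be the highest of these
$g$ rules. From child to parent, each of $v_1,\dots,v_i$ increases by at most
$1$, and on at least one edge $v_i$ decreases by more than $a$. If $i\le j$,
then
\[
v_i(y)<v_i(x_j)+g-1-a\le\mu_i+2g-1-a\le\mu_i ,
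\]
which contradicts $y\in Z_{i-1}$. If $i>j$, then $j<N$ and
$v_j(y)\le\mu_j+g$, which contradicts the choice of $j$. \qed
\end{proof}

For the lower bound we need instances in which every small set is escaped. They
are related to digraphs of large girth in which every small set is dominated,
which Anbalagan et al.~\cite{Anb15} obtained from additive number theory. To
control the number of rules we give a direct construction. Its choice of a fresh
coordinate resembles the bounded labels of Alon et al.~\cite{Alon15}.

\begin{lemma}\label{lem:lower}
We have $\gamma\ge2$. If $k\ge2$ is an integer and $N\ge10k^\ell$, then
$\gamma>k$.
\end{lemma}
\begin{proof}
We describe solutions by their vectors $(v_j)$ of integer exponents. A common
scaling makes the costs integral, and unused rules are constant.

For the first claim, take $\mathbf v^t=[t,(\ell+1)(\ell+1-t)]$ for
$0\le t\le\ell+1$. Then $\mathbf v^{t+1}$ escapes $\mathbf v^t$, and
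$\mathbf v^0$ escapes $\mathbf v^{\ell+1}$.

For the second claim, put $b_\kappa(i)=1+\kappa+\dots+\kappa^i$. Create one
block of $2b_\kappa(\ell)$ consecutive rules for each
$\kappa=k,\lfloor k/2\rfloor,\lfloor k/4\rfloor,\dots,1$, in decreasing order of
priority. A block with $\kappa\ge2$ has at most $4\kappa^\ell$ rules, and the
last block has $2(\ell+1)\le2k^\ell$. The total is at most $10k^\ell$. The
solutions are all vectors over $\{0,\dots,\ell+1\}$ such that, for each block
$\kappa$ and each $0\le i\le\ell$, at most $b_\kappa(i)$ entries of the block
have value at most $i$. In particular, at least half of the entries in every
block equal $\ell+1$.

Given at most $k$ solutions, we build a solution $\mathbf y$ that escapes them,
block by block. Initially all of them are \emph{active}. We ensure that at most
$\kappa$ are active on reaching block $\kappa$. If none is active, fill the
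block with $\ell+1$. Otherwise, by averaging, the block has a position $j$ at
which at least half of the active solutions equal $\ell+1$. Set $y_j=0$, and at
every other position $l$ of the block set
\[
y_l=\min\bigl\{\ell+1,\ 1+\min\{x_l:\mathbf x\text{ active}\}\bigr\}.
\]
The block has one zero. For $1\le i\le\ell$, it has at most
$1+\kappa b_\kappa(i-1)=b_\kappa(i)$ entries of value at most $i$. So it is
admissible. Now deactivate the solutions with $x_j=\ell+1$. At most
$\lfloor\kappa/2\rfloor$ remain, and none remains after the last block.

Each given solution $\mathbf x$ satisfies $y_l\le x_l+1$ in all blocks up to and
including the one where it is deactivated, so it has no gain there. In that
block it loses to $\mathbf y$, because $\ell+1>a$. Hence $\mathbf y$ escapes it.
\qed
\end{proof}

\begin{theorem}\label{thm:size}
For a chain of $N$ rules and $0<\delta\le\eps\le1$,
\[
(N/10)^{1/\ell}\ \le\ \gamma\ \le\ 2\lceil N^{1/\ell}\rceil ,
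\qquad\text{where }\ell=\lfloor\log_{1+\delta}(1+\eps)\rfloor .
\]
Moreover, $\gamma=2$ if $\ell\ge2\lceil\log N\rceil-1$, and $\gamma>2$ if
$\ell\le\log(N/10)$.
\end{theorem}
\begin{proof}
Combine Lemmas~\ref{lem:upper}--\ref{lem:lower}. For the first inequality, use
$k=\lfloor(N/10)^{1/\ell}\rfloor$ if this is at least $2$, and $\gamma\ge2$
otherwise. \qed
\end{proof}

\subsection{The Ratio of Tolerance to Margin}

We use the following result~\cite[Theorem~1.4]{CMM26}. Assume that
$\mathrm{NP}\not\subseteq\bigcap_{\alpha>0}\mathrm{DTIME}(2^{n^\alpha})$. Then
there is a constant $c_0$ such that, for every $b>0$, no deterministic algorithm
running in time $O(2^{(\log\Lambda)^b})$ approximates the min-max path problem
on instances of size $\Lambda$ within a factor
$\bigl(\log\Lambda/(c_0b(\log\log\Lambda)^2)\bigr)^2$.

\begin{theorem}\label{thm:hard}
Make the same assumption and fix $\eps$. If the margin $\delta=\delta(\Lambda)$
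satisfies $\eps/\delta=o(\log^2\Lambda/(\log\log\Lambda)^4)$, then no
deterministic quasi-polynomial algorithm solves Problem~\ref{prob:cover} for all
chain instances of size $\Lambda$. This holds with no requirement on the size of
the cover.
\end{theorem}
\begin{proof}
Take a min-max instance with integer costs $c_1,\dots,c_N$ and optimum
$\mathrm{OPT}\ge1$; an optimum of zero is found by a reachability test. By
trying all powers of two, we may assume that we know $B$ with
$\mathrm{OPT}\le B<2\,\mathrm{OPT}$. Order the objectives arbitrarily, and add
an initial edge of cost $W=\lceil B/\delta\rceil$ in each, so that $r_j=W+c_j$.

Let $y$ be an optimal min-max path. For every solution $x$ and every $j$, we
have $r_j(y)\le(1+\delta)W\le(1+\delta)r_j(x)$. So no solution gains on $y$, and
every cover contains some $x$ with no loss to $y$. This path satisfies
\[
c_j(x)\le(1+\eps)(W+B)-W\le(\eps/\delta+3)B\qquad\text{for all }j .
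\]
The best member of the cover is thus a $2(\eps/\delta+3)$-approximation. The
instance grows only polynomially, and a cover remains one when the margin is
decreased, so we may define $W$ using the smallest margin over the possible
instance sizes. This contradicts the cited result. \qed
\end{proof}

For fixed $\eps$, Theorem~\ref{thm:alg} with $d=1$ applies at a ratio
$O(\log^2\Lambda)$. The two bounds differ by a factor $O((\log\log\Lambda)^4)$.

\subsection{Partially Ordered Rules}\label{sec:poset}

Let $\cR$ be any rulebook, let $h$ be the length of a longest strictly ordered
chain in it, and let $q=N-h$. Consider instances whose simple solutions have
rule values at most $U\ge1$. Put $a_1=0$, let $a_{i+1}$ be the least integer
above $(1+\eps)a_i$, and let $L=O(\eps^{-1}\log 2U)$ be the number of terms that
are at most $U$. The upper bounds below combine our results with the usual grid
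argument~\cite{PY00,Bazgan23}.

\begin{theorem}\label{thm:poset}
Every such instance has a cover of size at most $2\lceil h^{1/\ell}\rceil L^q$,
and some instance needs at least $(L/2)^q$ solutions. If
$\eps/\delta\ge c'\log n\log(N/\delta)$ for a suitable absolute constant $c'$, a
cover can be computed in time $(n/\eps)^{O((q+1)\log n)}(\log2U)^q$ times a
polynomial in the input length.
\end{theorem}
\begin{proof}
Fix a longest chain. Group the simple solutions according to the intervals
$[a_i,a_{i+1})$ that contain their $q$ values off the chain. Within a group
there are no losses off the chain. Apply Lemma~\ref{lem:upper} to each of the at
most $L^q$ groups; if $h=1$, one solution per group suffices.

For the lower bound, put a rule in level $i$ if the longest chain descending to
it has $i$ rules. Let level $i$ have $n_i$ rules. Among the assignments of
indices from $[L]$ to these rules, at least
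$L^{n_i-1}/n_i\ge(L/2)^{n_i-1}$ have the same sum. Combine such assignments over
the $h$ levels, and give index $t$ the cost $a_t$. This yields at least
$(L/2)^q$ solutions. In the first level where two of them differ, each loses to
the other at some rule, and they agree on all rules above it. So neither covers
the other.

For the algorithm, try every choice of bounds $B_i$ for the rules off the chain,
where $B_i$ is zero or a power of $1+\eps/3$ between $1$ and $2U$. If $B_i=0$,
delete the edges of positive $r_i$-cost. Otherwise, extend the states by a
counter that increases by $\lfloor3nr_i(e)/(\eps B_i)\rfloor$ along edge $e$ and
may not exceed $3n/\eps$. Add a counter that allows at most $n$ edges, and join
all copies of the goal to a new goal. Every solution $x$ of this product graph
has $r_i(x)\le(1+\eps/3)B_i$.

A simple solution $y$ belongs to the product graph for the least bounds
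$B_i\ge r_i(y)$. No solution of that graph loses to $y$ off the chain, since
$(1+\eps/3)^2\le1+\eps$. The union of the covers that Alg.~\ref{alg:base}
computes for the chain in all product graphs is therefore a cover. Each product
graph has $(n/\eps)^{O(q+1)}$ states, and its solutions have $O(n)$ edges. So
the first construction in Lemma~\ref{lem:tree} needs only $D=O(\log n)$, which
gives the stated bounds. \qed
\end{proof}

\section{Conclusions}

Approximate search under rulebooks can protect lower-priority rules without
relying on transitivity. For a chain of additive rules and fixed tolerance, a
polylogarithmic ratio of tolerance to margin makes the running time polynomial
in the number of rules, and the worst-case size of a smallest cover is
$\Theta(N^{1/\ell})$. For general rulebooks, exponential growth comes only from
the rules outside a longest chain.

The results are theoretical, and we have not implemented \rc. Two questions
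remain open. The first is whether the quasi-polynomial dependence on $n$ can be
removed on general graphs. By the reduction in Theorem~\ref{thm:hard}, this
would give a polynomial-time polylogarithmic approximation for min-max paths,
which to our knowledge is not known~\cite{CMM26}. The second is whether a cover
of constant size can be computed at a polylogarithmic ratio. Two paths exist in
that regime, while our algorithm returns $O(\log^2N)$.

\end{document}
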